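\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{nnthm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\mass}[1]{\langle #1\rangle}

\title{A Short Proof of the Cost of Waiting\\ for Accurate Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who delays a preventive intervention learns more about who needs it, but loses some of those people in the meantime. The main theorem of Shirali, Procaccia, and Abebe bounds how long such a delay can pay off when a fixed budget is spent all at once. We give a short, self-contained proof of this theorem for their general class of utilities. We take a cutoff rule applied tomorrow and build a rule of the same cost that does at least as well today, by either thinning out or topping up the group above the cutoff. The analysis uses elementary inequalities and one integration by parts. It also improves the constants and shows that one of the theorem's two bounds needs no assumption on the shape of the prior.
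\end{abstract}

\section{Introduction}
\label{sec:intro}

Programs that aim to prevent eviction, illness, or school dropout can rarely serve everyone, so they use predicted risk to choose their recipients. These predictions get better as records accumulate. Records take time to build, however, and the people at highest risk are the least likely to still be within reach when the planner finally acts.

\citet{shirali2025hidden} model this tradeoff. Their main result concerns a planner who must spend a budget at a single time. It gives an explicit condition that must hold for further waiting to raise welfare (their Theorem~4.5). For fully effective treatments, the condition becomes a deadline: half the horizon, plus a term that shrinks as the budget or the inequality in the population grows (their Theorem~4.3).

Their proof, the only one we know of, follows the optimal allocation from one time step to the next. It distinguishes four ways in which the marginal recipient's record can change. It then bounds the value of an observation through an optimal transport map and a recursion on posterior means, and it locates the marginal recipient through a differential identity for binomial tails. This raises two questions:
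\begin{enumerate}
\item \textit{Comparison:} Can we compare two times without tracking how the optimal allocation moves?
\item \textit{Information:} Can we bound the value of an observation directly, without estimating the gap between consecutive posterior means?
\end{enumerate}

The answer to both is yes. For the first, tomorrow's optimal allocation is a mixture of cutoff rules, so it is enough to match each of them by \emph{some} rule today. We never need to find today's optimum. For the second, we integrate by parts with the utility itself as the test function, which replaces both the transport map and the recursion.

The resulting proof has three lemmas, the first of which is classical. It recovers both theorems in full, with better constants. Appendix~\ref{sec:related} discusses earlier work and identifies the ideas we borrow.

\section{Model and preliminaries}
\label{sec:model}

We use the model of \citet{shirali2025hidden} and, as their proof does, work in the limit of many individuals, where the size of each group equals its expectation. Table~\ref{tab:glossary} collects the notation.

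There are $N$ individuals at the start, and time runs over $t=1,\dots,T$. Each individual has a hidden failure probability~$p$, drawn from a prior~$\gP$ on $(0,1)$. We write $q=1-p$. Between consecutive time steps, an active individual fails and leaves the pool with probability~$p$.

We describe a \emph{group} by the probability $w(p)$ that an individual with failure probability~$p$ belongs to it. Its size, and the mean of a function~$f$ over it, are
\[
\mass{w} = N\int w\,d\gP\,, \qquad \E_w[f]=\frac{\mass{wf}}{\mass{w}}\,.
\]

\paragraph{Prediction and ranking.}
At every time step, each active individual emits a binary observation, which is positive with probability
\[
\tp = 1-q^\gamma\,, \qquad \gamma\ge 1\,.
\]
Given~$p$, all observations and failures are independent. Bernoulli's inequality gives $\tp\le\gamma p$. \emph{Class~$k$} at time~$t$ consists of the active individuals with $k$ positive observations. This class, and the union of classes $j$ and above, are the groups
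\[
a_k^t = q^{t-1}\binom{t}{k}\tp^{\,k}(1-\tp)^{t-k}\,, \qquad h_j^t=\sum_{k\ge j}a_k^t\,,
\]
where $a_k^t=0$ unless $0\le k\le t$.

\paragraph{Targeting and allocation.}
Treating an individual at time~$t$ costs one unit and yields utility $u^t(p)$. The utility is concave and non-decreasing in~$p$, non-increasing in~$t$, and zero at $p=0$. Consequently $0\le u^t(p)\le (u^t)'(0)\,p$, and $(u^t)'(0)$ is non-increasing in~$t$.

\begin{example}[Fully effective treatment]
If treatment prevents all later failures, then $u^t(p)=1-q^{T-t}$.
\end{example}

A \emph{rule} at time~$t$ treats a randomly chosen fraction $c_k\in[0,1]$ of each class~$k$. Writing $w=\sum_k c_ka_k^t$, its cost is $\mass{w}$ and its utility is $\mass{wu^t}$. Both are linear in the rule. \emph{Cutoff~$j$} is the rule $w=h_j^t$.

\section{One-time allocation}
\label{sec:one-time}

A planner who spends a budget~$B$ at time~$t$ serves the classes from the top down, breaking ties at random, until the budget or the pool runs out. We call this the \emph{ranking rule} and denote its utility by~$W^t$. We say that utility \emph{can improve after time~$t$} if $W^{t'}>W^t$ for some $t'>t$. If $B\ge N$, then $W^t=\mass{q^{t-1}u^t}$ never increases. We therefore assume $0<B\le N$ and set
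\[
t^*=(\gamma+1)\ln\frac{N}{B}\,.
\]

\begin{nnthm}[Informal]
Waiting does not help beyond an explicit deadline. The deadline is earlier when the budget is larger or the population is more unequal.
\end{nnthm}

We first state the result for fully effective treatments and then for general utilities. The proofs are in Appendices~\ref{sec:supp} and~\ref{sec:proofs}.

\subsection{The setting of fully effective treatments}

We measure inequality as \citet{shirali2025hidden} do. A smaller~$G$ below forces a flatter, and hence more unequal, prior.

\begin{definition}[$G$-decaying distribution]
For $G\ge0$, the prior is $G$-decaying if it has a differentiable density on $[0,1)$, also written~$\gP$, such that $-G\,\gP\le q\,\gP'\le 0$.
\end{definition}

\begin{thm}[Fully effective treatments]
\label{thm:special}
Let the treatment be fully effective and the prior be $G$-decaying. If utility can improve after time~$t$, then
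\[
t+1<\frac{T}{2}+\Big(\frac12+\frac{G}{2(\gamma+1)}\Big)(t^*+1)\,.
\]
\end{thm}

Since $\gamma\ge1$, this implies Theorem~4.3 of \citet{shirali2025hidden}, whose conclusion is $t<\frac T2+\big(1+\frac{G+\gamma+\gamma^{-1}}{4}\big)(t^*+1)$. The coefficient of $\ln(N/B)$ is now linear in~$\gamma$ instead of quadratic.

\subsection{The setting of general utilities}

The next definition is also theirs, except that we allow a $\lambda_1$-decaying utility to satisfy the second inequality as well.

\begin{definition}[Decaying utility]
Let $\lambda_1,\lambda_2>0$. The utility is $\lambda_1$-decaying if, for all $t<T$ and $p\in[0,1)$,
\begin{equation}
\label{eq:time}
q\,u^{t+1}(p)\le u^t(p)-\lambda_1p\,.
\end{equation}
It is $(\lambda_1,\lambda_2)$-decaying if in addition, for all $t$ and $p\in[0,1)$,
\begin{equation}
\label{eq:slope}
q\,(u^t)'(p)\le (u^t)'(0)\,\big(\lambda_2-u^t(p)\big)\,.
\end{equation}
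\end{definition}

\begin{thm}[General utilities]
\label{thm:general}
Suppose that utility can improve after time~$t$ and that $t\ge t^*$.
\begin{enumerate}
\item If the prior is $G$-decaying and the utility is $(\lambda_1,\lambda_2)$-decaying with $\lambda_1\ge\lambda_2$, then
\[
(u^{t+1})'(0)>\frac{\lambda_1}{\lambda_2}\cdot\frac{t-t^*}{1+G\,\frac{t^*+1}{\gamma(t-t^*)+t+1}}\,.
\]
\item If the utility is $\lambda_1$-decaying, then, for any prior,
\[
(u^{t+1})'(0)>\lambda_1\cdot\frac{t-t^*}{t^*+1}\,.
\]
\end{enumerate}
\end{thm}

This implies Theorem~4.5 of \citet{shirali2025hidden}. To obtain their statement, replace $>$ by $\ge$, replace $G$ by the larger $2+\gamma+\gamma^{-1}+G$, and replace $\gamma(t-t^*)+t+1$ by $2t-t^*+1$, which is no larger. Each change weakens the conclusion. The proof has two steps.

\paragraph{Bounding the cutoff.}
Whatever $p$ is, an individual is exponentially unlikely to collect many positive observations and remain active. The ranking rule at time $t+1$ is therefore a mixture of cutoffs $j\le\lceil t^*\rceil$ (Lemma~\ref{lem:tail}).

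\paragraph{Moving a cutoff one step earlier.}
Fix such a cutoff. Between times $t$ and $t+1$, some individuals leave the group above it by failing, and others enter it by emitting a positive observation. If the group shrinks, a random part of today's group is already as good as tomorrow's. If it grows, we treat today's group and spend the difference on the class just below. This succeeds when the entrants are not much more valuable than that class, which is the case whenever the theorem's inequality fails (Lemma~\ref{lem:exchange}).

\section{Discussion}

The proof separates the roles of the parameters. The budget matters only through the range of cutoffs the planner might use, and we bound that range without reference to the prior. Inequality enters only through one integration by parts, which measures how much a positive observation says about an individual's utility.

We do not claim that the constants are optimal. Like the original argument, ours concerns the limit of many individuals. The results of \citet{shirali2025hidden} on ranking risk and on spreading a budget over time are separate statements, which we neither use nor reprove.

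\appendix

\section{Notational conventions}

Superscripts on $a$, $h$, $u$, and $W$ denote time. A prime on a function denotes its derivative in~$p$.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$p,\ q,\ \tp$ & Probabilities of failure, survival, and a positive observation\\
$\mass{w},\ \E_w$ & Size of the group $w$, and the mean over it\\
$a_k^t,\ h_j^t$ & Active at $t$ with exactly $k$, or at least $j$, positive observations\\
$W^t$ & Utility of the ranking rule at time $t$\\
$t^*$ & $(\gamma+1)\ln(N/B)$\\
\bottomrule
\end{tabular}
\caption{Glossary}
\label{tab:glossary}
\end{table}

\section{Related work}
\label{sec:related}

\paragraph{Prediction and the timing of allocation.}
\citet{shirali2024allocation} study how inequality limits the value of prediction in a static setting. The dynamic model, the notions of decay, and the form of the bounds proved here are due to \citet{shirali2025hidden}. \citet{alhamidi2026waiting} adopt that model but treat the prior as unknown, and ask whether a short observation window identifies the best time to allocate.

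\paragraph{The original proof.}
We keep three ideas from \citet{shirali2025hidden}. They compare groups through monotone likelihood ratios. They weigh the gain from individuals who cross the cutoff against the loss from those who fail, and relate the two by a ratio of binomial coefficients; inequalities \eqref{eq:goal} and \eqref{eq:delta} below are versions of this balance. Their Lemma~E.9 also integrates by parts against the prior, with the test functions $1$ and~$p$.

We add three others. Matching each cutoff separately removes their analysis of how the marginal class moves, together with their Lemma~E.6 on the information carried by a failure. Taking the utility as the test function removes the transport argument of their Lemma~E.8 and the recursion of their Lemma~E.9.\footnote{This also avoids a gap. The proof of their Lemma~E.8 takes the displacement of the transport map between two posteriors to be non-decreasing. Under a $G$-decaying prior both posteriors have support $[0,1]$, so the displacement vanishes at both endpoints without vanishing identically.} Finally, a pointwise induction replaces their Lemma~E.12, which needs a non-increasing prior density.

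\paragraph{Classical tools.}
Lemma~\ref{lem:order} is Chebyshev's inequality for monotone functions \citep{hardy1952inequalities}, followed by the greedy solution of the fractional knapsack problem. The induction step of Lemma~\ref{lem:tail} is the usual exponential supermartingale calculation. Identity~\eqref{eq:ibp} is of the kind used in the density approach to Stein's method \citep{stein2004use}. We prove each of these in the form we need.

\section{Supplementary statements}
\label{sec:supp}

\subsection{Statements about ranking}

\begin{lemma}[Comparing groups]
\label{lem:order}
Let $v,w$ be groups that are positive on $(0,1)$, with $v/w$ non-increasing. Then $\E_v[f]\le\E_w[f]$ for every bounded non-decreasing~$f$. Consequently, every rule at time~$t$ of cost at most~$B$ has utility at most~$W^t$.
\end{lemma}

\begin{proof}
Let $r=v/w$. Averaging $(f(p_1)-f(p_2))(r(p_1)-r(p_2))\le0$ over two independent members of~$w$ gives $\E_w[rf]\le\E_w[r]\,\E_w[f]$, which is the first claim. The ratio $a_k^t/a_{k+1}^t\propto(1-\tp)/\tp$ is decreasing, so the mean utility of class~$k$ is non-decreasing in~$k$. It is also non-negative. Hence serving the classes from the top down is optimal.
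\end{proof}

\begin{lemma}[High classes are small]
\label{lem:tail}
Let $\rho=\gamma/(\gamma+1)$. For all $t\ge2$, $j\ge0$, and $p$, we have $h_j^t(p)\le\rho^j$.
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. For $j\ge1$, we use induction on~$t$. Let $n=2\gamma+1$ and $\phi(x)=x-x^n$. At $t=2$ the non-zero cases are $h_1^2=\phi(q)$ and $h_2^2=\phi(\sqrt q)^2$. Since $(1+1/n)^{n-1}<3\le n$,
\[
\max_{[0,1]}\phi=\frac{n-1}{n}\,n^{-1/(n-1)}\le\frac{n-1}{n+1}=\rho\,,
\]
which settles $t=2$. For the induction step, $\tp\le\gamma p$ gives
\[
h_j^{t+1}=q(1-\tp)\,h_j^t+q\tp\,h_{j-1}^t\le\rho^j\,q\,(1+\tp/\gamma)\le\rho^j(1-p^2)\,.\qedhere
\]
\end{proof}

\subsection{A statement about one more time step}

\begin{lemma}[Moving a cutoff one step earlier]
\label{lem:exchange}
Let $1\le t<T$ and $0\le j\le t$. Write $u=u^{t+1}$, $L=u'(0)$, and $m=\gamma(t+1-j)+t+1$. Assume one of the following:
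\begin{enumerate}
\item The prior is $G$-decaying, the utility is $(\lambda_1,\lambda_2)$-decaying with $\lambda_1\ge\lambda_2$, and
\[
L\,(1+Gj/m)\le(\lambda_1/\lambda_2)(t+1-j)\,.
\]
\item The utility is $\lambda_1$-decaying and $Lj\le\lambda_1(t+1-j)$.
\end{enumerate}
Then some rule at time~$t$ has the same cost as cutoff~$j$ at time $t+1$, and at least the same utility.
\end{lemma}

\begin{proof}
Let $h=h_j^t$. Then $h_j^{t+1}=h-\ell+e$, where the \emph{leavers}~$\ell$ and the \emph{entrants}~$e$ are
\begin{equation}
\label{eq:flow}
\ell=p\,h\,,\qquad e=q\tp\,a_{j-1}^t=\frac{j}{t+1-j}\,q(1-\tp)\,a_j^t\,.
\end{equation}

\medskip\noindent\textbf{Thinning out.}
Suppose $\mass{\ell}\ge\mass{e}$. At time~$t$, treat a random part of~$h$ of size $\mass{h_j^{t+1}}$. The ratio $h/a_j^t=\sum_{k\ge j}a_k^t/a_j^t$ is non-decreasing in~$p$, so by \eqref{eq:flow} the ratio $h_j^{t+1}/h=q+e/h$ is non-increasing. Lemma~\ref{lem:order} gives $\E_{h_j^{t+1}}[u]\le\E_h[u]\le\E_h[u^t]$, as required.

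\medskip\noindent\textbf{Topping up.}
From now on suppose $\mass{\ell}<\mass{e}$, so that $j\ge1$. Set
\[
\delta=\mass{\ell}/\mass{e}<1\,,\qquad \theta=\E_{a_{j-1}^t}[u]\ge0\,.
\]
At time~$t$, treat all of~$h$ and a random part of class $j-1$ of size $\mass{e}-\mass{\ell}$. This is possible because $e\le a_{j-1}^t$, and it has the required cost. As $u^t\ge u$, its utility is at least $\mass{hu^t}+(\mass{e}-\mass{\ell})\,\theta$. By \eqref{eq:time}, the utility of cutoff~$j$ at time $t+1$ is
\[
\mass{qhu}+\mass{eu}\le\mass{hu^t}-\lambda_1\mass{\ell}+\mass{e}\,\E_e[u]\,.
\]
It therefore suffices to prove
\begin{equation}
\label{eq:goal}
\E_e[u]\le\delta\lambda_1+(1-\delta)\,\theta\,.
\end{equation}
From $\ell\ge p\,a_j^t$ and \eqref{eq:flow}, we know that
\begin{equation}
\label{eq:delta}
\delta\ge\frac{t+1-j}{j}\,\kappa\,,\qquad\text{where }\ \kappa=\E_e\Big[\frac{p}{1-\tp}\Big]\ge\E_e[p]\,.
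\end{equation}

\medskip\noindent\textbf{The case of $\lambda_1$-decaying utility.}
Under assumption~2, $\E_e[u]\le L\kappa\le\delta\lambda_1$, and \eqref{eq:goal} follows.

\medskip\noindent\textbf{The case of $(\lambda_1,\lambda_2)$-decaying utility.}
Under assumption~1, we may take $L>0$, since otherwise the previous case applies. Then \eqref{eq:slope} gives $u\le\lambda_2$ and, at $p=0$, $\lambda_2\ge1$. Put $d=\lambda_2-\theta\ge0$. As $\theta\le\lambda_1$, inequality \eqref{eq:goal} is immediate unless $\E_e[u]>\theta$, which we now assume.

The entrants have density proportional to $\tp^{\,j}q^{m-1}\gP$. Write $q\gP'=-g\gP$ with $0\le g\le G$, and let $s=q\tp'/\tp=\gamma(1-\tp)/\tp$. For any Lipschitz~$f$, the function $f\,\tp^{\,j}q^m\gP$ is Lipschitz and vanishes at both endpoints. Integrating its derivative gives
\begin{equation}
\label{eq:ibp}
\E_e[(m+g)f]=j\,\E_e[sf]+\E_e[qf']\,.
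\end{equation}

First take $f=1$, which gives $j\,\E_e[s]\le m+G$. By $\tp\le\gamma p$ and Jensen's inequality,
\begin{equation}
\label{eq:kappa}
\kappa\ge\E_e[1/s]\ge\frac{j}{m+G}\,.
\end{equation}

Next take $f=u-\theta$. We have three estimates:
\begin{itemize}
\item $\E_e[sf]\le0$. Indeed, $se=\gamma q(1-\tp)\,a_{j-1}^t$ reweights class $j-1$ by a decreasing function, and $f$ has mean zero over that class, so Lemma~\ref{lem:order} applies.
\item $\E_e[qf']\le L(\lambda_2-\E_e[u])\le Ld$, by \eqref{eq:slope}.
\item $\E_e[(G-g)f]\le GLd\kappa$, because $f\le u-\theta u/\lambda_2=du/\lambda_2\le Ldp$.
\end{itemize}
Adding $\E_e[(G-g)f]$ to both sides of \eqref{eq:ibp} yields $(m+G)\,\E_e[f]\le Ld\,(1+G\kappa)$. Hence
\[
\E_e[u]-\theta
\;\le\; Ld\,\frac{\kappa}{j}\Big(1+\frac{Gj}{m}\Big)
\;\le\;\frac{\lambda_1}{\lambda_2}\,d\,\delta
\;\le\;(\lambda_1-\theta)\,\delta\,.
\]
The first step uses \eqref{eq:kappa}, the second uses assumption~1 and \eqref{eq:delta}, and the third uses $\lambda_1\ge\lambda_2$. This is \eqref{eq:goal}.
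\end{proof}

\section{Missing proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:special}]
We deduce it from Theorem~\ref{thm:general}. The utility $1-q^{T-t}$ satisfies \eqref{eq:time} and \eqref{eq:slope} with equality for $\lambda_1=\lambda_2=1$, and $(u^{t+1})'(0)=T-t-1$. The claim rearranges to
\[
T-t-1>t-t^*-\frac{G\,(t^*+1)}{\gamma+1}\,.
\]
If $t<t^*$, this holds because the left side is non-negative and the right side is negative. If $t\ge t^*$, it follows from part~1 of Theorem~\ref{thm:general}, using $1/(1+x)\ge1-x$ and $\gamma(t-t^*)+t+1\ge(\gamma+1)(t-t^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that $t\ge t^*$ and that the hypotheses of one of the two parts hold, but its inequality fails. The left side of that inequality is non-increasing in~$t$ and the right side is increasing, so it also fails at all later times. To rule out any improvement after time~$t$, it is thus enough to show $W^{t+1}\le W^t$.

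Let $J=\lceil t^*\rceil\le t$. By Lemma~\ref{lem:tail}, cutoff~$J$ at time $t+1$ costs at most $N\rho^J\le N\exp(-J/(\gamma+1))\le B$. So the ranking rule at time $t+1$ is either cutoff~$0$ or a convex combination of two consecutive cutoffs in $\{0,\dots,J\}$.

Every $j\le J$ satisfies $j\le t^*+1$, and therefore $t+1-j\ge t-t^*$ and $m\ge\gamma(t-t^*)+t+1$. The failure of the inequality thus gives the corresponding assumption of Lemma~\ref{lem:exchange} for each such~$j$. Replace each cutoff in the combination by the rule that the lemma provides. The result is a rule at time~$t$ with cost at most~$B$ and utility at least $W^{t+1}$. By Lemma~\ref{lem:order}, $W^t\ge W^{t+1}$.
\end{proof}

\end{document}
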